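# Linear Word Analogies as Odds Ratios: A Short Proof of a Corrected csPMI Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Word pairs that stand in the same relation often have nearly the same vector difference. The csPMI Theorem of Ethayarajh, Duvenaud and Hirst (2019) aims to say, in terms of co-occurrence statistics, exactly when these differences coincide. We show that it cannot be proved as stated: a four-word GloVe model satisfies every hypothesis and refutes the "if" direction. We restore the equivalence by adding one equation, and prove the corrected theorem in a few lines by reading inner products of differences as log odds ratios. The proof uses no geometry of quadrilaterals, and it gives the original "only if" direction from two of the four original assumptions. We also classify the counterexamples, which establishes the unmodified statement outside three explicit families.

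## 1 Introduction

Embedding models such as GloVe (Pennington et al., 2014) and skip-gram with negative sampling (SGNS; Mikolov et al., 2013) learn word vectors from co-occurrence counts. In the resulting spaces, the step from *man* to *woman* is close to the step from *king* to *queen*. When all the pairs in a set have exactly the same step, a *linear analogy* is said to hold over the set.

Ethayarajh et al. (2019), henceforth EDH, proposed a test for this based on the *co-occurrence shifted pointwise mutual information* (csPMI). Their main theorem says that, under four assumptions, a linear analogy is equivalent to two csPMI equalities together with a coplanarity condition. Their proof interprets csPMI as a distance and then argues that a plane quadrilateral with equal opposite sides is a parallelogram. That step overlooks quadrilaterals that cross themselves, and the theorem itself fails as a result.

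In this paper, we therefore do not prove the statement as printed. We refute it, correct it, and give a short proof of the correction. The idea is that the csPMI of a word pair is, up to sign and a constant, a diagonal entry of a Gram matrix whose other entries can also be read off the counts. Vectors are all equal iff their Gram matrix is constant. Our results are as follows:

1. The "only if" direction holds at full strength, even without EDH's full-rank and word-context assumptions. The "if" direction holds under their assumptions once one equation is added. That equation makes two of their three conditions redundant (section 3).
2. Without the added equation, the "if" direction is false for GloVe in every dimension $d\ge2$. It fails only when all the words involved lie in one plane, or when a single reflection exchanges the two words of every pair (sections 4.1 and 4.2).
3. For SGNS, the original statement is true, but only because its assumptions contradict each other. Our proof also works under a weaker assumption that SGNS can satisfy (section 4.3).

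The proof of the corrected theorem is contained in sections 3.2 to 3.4 and uses nothing from section 4.

## 2 Related Work

**The csPMI Theorem** We follow the revised arXiv version of EDH, which lists its assumptions explicitly. Its argument describes parallelograms by side lengths, transfers coplanarity to the factorized matrix, transfers analogies to the context space, and converts lengths into csPMI values. We keep two of its ingredients and reprove both: the proportionality of word and context vectors (our Lemma 2), and the conversion of lengths (the diagonal case of our Lemma 1). We are not aware of another proof of the theorem or of an earlier counterexample to this version.

**Parallelograms** Allen and Hospedales (2019) objected to the 2018 preprint of EDH that equal opposite sides do not define a parallelogram when $d>2$. Coplanarity answers that objection but leaves the crossed case. Crossed parallelograms are classical in the study of linkages; see, for example, Abel et al. (2025, Lemma 7.16).

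**Ratios** Pennington et al. (2014) connected analogies to ratios $p(w\mid x)/p(w\mid y)$. EDH (section 4.4) give a short and correct proof that, for exact full-rank SGNS, two pairs have the same step iff these ratios agree at every word $w$. That is a different criterion, which ranges over the whole vocabulary. Our sufficient conditions involve only the words of the analogy.

**Odds Ratios** An exact GloVe or SGNS factorization is an instance of the row-column association models for contingency tables that go back to Goodman (1979). It is standard there that a log odds ratio is an inner product of score differences, and de Rooij and Heiser (2005) express odds ratios through distances. We claim no novelty for this identity, only for its use here.

**Word and Context Vectors** Allen and Hospedales (2019) and Allen et al. (2019) observe that word and context vectors can be equal only if the factorized PMI matrix is positive semidefinite, which typically fails on real corpora. Proposition 3 is an unconditional form of their observation.

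## 3 Characterizing Linear Analogies

### 3.1 Formalizing the Claim

Fix a finite vocabulary with symmetric co-occurrence counts $X_{x,y}$ summing to $N$. Let $p(x,y)=X_{x,y}/N$ and $p(x)=\sum_y p(x,y)$. Each word $w$ has a word vector $\vec w$ and a context vector $\vec w_c$ in $\mathbb R^d$, where $d\ge1$. Let $M_{x,y}=\langle\vec x,\vec y_c\rangle$, and let $S$ be a set of at least two ordered word pairs.

**Definition 1** *The displacement of a pair $s=(x,y)$ is $\vec r_s=\vec y-\vec x$. A linear analogy holds over $S$ iff $\vec r_s$ is the same for all $s\in S$.*

**Definition 2** *With $\operatorname{PMI}(x,y)=\log\frac{p(x,y)}{p(x)p(y)}$, set*
$$\operatorname{csPMI}(x,y)=\operatorname{PMI}(x,y)+\log p(x,y)=\log\frac{p(x,y)^2}{p(x)p(y)}.$$

**Definition 3** *Four words are contextually coplanar iff the differences of their rows in $M$ span a space of dimension at most 2.*

EDH make the following four assumptions.

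**Exact Reconstruction** *For all words $x,y$, we have $M_{x,y}=\operatorname{PMI}(x,y)-\log k$ for SGNS with $k\ge1$ negative samples (Levy and Goldberg, 2014), or $M_{x,y}=\log X_{x,y}-b_x-b_y$ for GloVe with biases $b_w$.* In particular, all counts are positive and $M$ is symmetric.

**Self-Cooccurrence** *There is a $\rho\in(0,1)$ with $p(w,w)=\rho\,p(w)$ for each word $w$ occurring in $S$.*

**Full Rank** *The word vectors span $\mathbb R^d$, and so do the context vectors.*

**Word-Context** *There are $\lambda>0$ and an orthogonal matrix $Q$ without the eigenvalue $-1$ such that $\vec w_c=\lambda Q\vec w$ for all $w$.*

Consider these conditions, in which $(x_1,y_1)$ and $(x_2,y_2)$ range over any two pairs of $S$:

- **(C1)** For some $\gamma\in\mathbb R$, every $(x,y)\in S$ has $\operatorname{csPMI}(x,y)=\gamma$.
- **(C2)** $\operatorname{csPMI}(x_1,x_2)=\operatorname{csPMI}(y_1,y_2)$.
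- **(C3)** The words $x_1,y_1,x_2,y_2$ are contextually coplanar.

**Original Claim (EDH)** *Under the four assumptions, a linear analogy holds over $S$ iff (C1)–(C3) hold.*

We add one condition, with the same $\gamma$ as in (C1):

- **(C4)** $\displaystyle\log\frac{p(x_1,x_2)\,p(y_1,y_2)}{p(x_1,y_2)\,p(y_1,x_2)}=2\log\rho-\gamma.$

This is also a condition on csPMI values. The marginals cancel, so its left side equals
$$\tfrac12\big[\operatorname{csPMI}(x_1,x_2)+\operatorname{csPMI}(y_1,y_2)-\operatorname{csPMI}(x_1,y_2)-\operatorname{csPMI}(y_1,x_2)\big].$$

**Corrected csPMI Theorem** *Take an SGNS or GloVe model with exact reconstruction and self-cooccurrence.*

*(a) If a linear analogy holds over $S$, then (C1)–(C4) hold.*

*(b) If the full-rank and word-context assumptions are also met, then (C1) and (C4) imply that a linear analogy holds over $S$.*

Thus, under EDH's assumptions, a linear analogy is equivalent to (C1)–(C4), and also to (C1) and (C4) alone.

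### 3.2 Displacements as Odds Ratios

For any word pairs $s=(x,y)$ and $t=(x',y')$, define the log odds ratio
$$K(s,t)=\log\frac{p(x,x')\,p(y,y')}{p(x,y')\,p(y,x')}.$$
This is the left side of (C4). If the words $x$ and $y$ occur in $S$, self-cooccurrence gives
$$K(s,s)=\log\frac{\rho^2p(x)p(y)}{p(x,y)^2}=2\log\rho-\operatorname{csPMI}(x,y).\tag{1}$$

**Lemma 1** *Under exact reconstruction, $K(s,t)=\langle\vec r_s,\ \vec y\,'_c-\vec x\,'_c\rangle$, and $K(s,t)$ depends only on $\vec r_s$ and $\vec r_t$.*

*Proof.* Both models have the form $\log p(x,y)=\langle\vec x,\vec y_c\rangle+\beta_x+\beta_y$. For SGNS, $\beta_w=\log p(w)+\frac12\log k$; for GloVe, $\beta_w=b_w-\frac12\log N$. Substituting into $K$ cancels every $\beta$ and gives the formula. So $K(s,t)$ depends on $s$ only through $\vec r_s$. Since $K(s,t)=K(t,s)$, it depends on $t$ only through $\vec r_t$. ∎

### 3.3 Displacements in the Context Space

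**Lemma 2** *Under the exact reconstruction, full-rank and word-context assumptions, $\vec w_c=\lambda\vec w$ for all $w$. Hence*
$$K(s,t)=\lambda\langle\vec r_s,\vec r_t\rangle.\tag{2}$$

*Proof.* The matrix $M_{x,y}=\lambda\langle\vec x,Q\vec y\rangle$ is symmetric and the word vectors span $\mathbb R^d$, so $Q=Q^T$. Then $(Q+I)(Q-I)=Q^TQ-I=0$. As $Q+I$ is invertible, $Q=I$. Lemma 1 now gives (2). ∎

### 3.4 Proof of the Corrected csPMI Theorem

**(a)** Suppose that all pairs in $S$ have the same displacement. By Lemma 1, $K$ is constant on $S\times S$, which by (1) gives (C1) and (C4). The pairs $(x_1,x_2)$ and $(y_1,y_2)$ also have equal displacements, so Lemma 1 and (1) give (C2). Each row of $M$ is linear in its word vector, so $M_{y_1,\cdot}-M_{x_1,\cdot}=M_{y_2,\cdot}-M_{x_2,\cdot}$, which gives (C3).

**(b)** By (1), conditions (C1) and (C4) say that $K$ is constant on $S\times S$. By (2), for all $s,t\in S$,
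$$\lambda\|\vec r_s-\vec r_t\|^2=K(s,s)-2K(s,t)+K(t,t)=0.\qquad∎$$

## 4 The Scope of the Original Claim

### 4.1 Is Coplanarity Enough?

**Proposition 1** *For each $d\ge2$, there are a GloVe model in $\mathbb R^d$ and a set $S$ of $d$ disjoint word pairs such that the four assumptions and (C1)–(C3) hold, but no linear analogy holds over $S$.*

*Proof.* Take $2d$ words $a_i,\bar a_i$ with word vectors $e_i,-e_i$, where $e_1,\dots,e_d$ is the standard basis. Set
$$X_{x,y}=2^{1+\langle\vec x,\vec y\rangle},\qquad \vec w_c=(\log2)\,\vec w,\qquad b_w=\tfrac12\log2.$$
For $d=2$, the counts are:

| | $a_1$ | $\bar a_1$ | $a_2$ | $\bar a_2$ |
|---|---|---|---|---|
| $a_1$ | 4 | 1 | 2 | 2 |
| $\bar a_1$ | 1 | 4 | 2 | 2 |
| $a_2$ | 2 | 2 | 4 | 1 |
| $\bar a_2$ | 2 | 2 | 1 | 4 |

Reconstruction is exact, since $\log X_{x,y}-b_x-b_y=(\log2)\langle\vec x,\vec y\rangle=M_{x,y}$. Both sets of vectors span $\mathbb R^d$, and the word-context assumption holds with $Q=I$. Every row of $X$ sums to $R=4d+1$, so self-cooccurrence holds with $\rho=4/R$, and $\operatorname{csPMI}(x,y)=2\log(X_{x,y}/R)$.

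Let $S=\{(a_i,\bar a_i):1\le i\le d\}$. Condition (C1) holds because $X_{a_i,\bar a_i}=1$ for all $i$. Condition (C2) holds because $X_{a_i,a_j}=X_{\bar a_i,\bar a_j}$. Condition (C3) holds because $\pm e_i,\pm e_j$ lie in a plane and the rows of $M$ are linear in the word vectors. Yet the displacements $-2e_i$ are all different. ∎

Condition (C4) detects the failure: here $K(s,s)=\log16$, while $K(s,t)=0$ for distinct $s,t\in S$.

### 4.2 Classifying the Exceptions

Throughout this subsection, the four assumptions are in force. Write $\vec m_s=(\vec x+\vec y)/2$ for the midpoint of $s=(x,y)$.

**Lemma 3** *Suppose that (C1)–(C3) hold. Then for all $s,t\in S$,*
$$\|\vec r_s\|=\|\vec r_t\|\quad\text{and}\quad\langle\vec m_s-\vec m_t,\ \vec r_s-\vec r_t\rangle=0.\tag{3}$$
*If $\vec r_s\ne\vec r_t$, then $\vec m_s-\vec m_t$ and $\vec r_s+\vec r_t$ are linearly dependent.*

*Proof.* By (1) and (2), $\operatorname{csPMI}(x,y)=2\log\rho-\lambda\|\vec x-\vec y\|^2$ for words occurring in $S$. Let $s=(x_1,y_1)$ and $t=(x_2,y_2)$. Then (C1) gives the first equality in (3). Condition (C2) gives the second, because
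$$\|\vec y_1-\vec y_2\|^2-\|\vec x_1-\vec x_2\|^2=2\langle\vec m_s-\vec m_t,\ \vec r_s-\vec r_t\rangle.$$
The context vectors span $\mathbb R^d$, so the linear map from word vectors to rows of $M$ is injective. By (C3), the vectors $\vec r_s-\vec r_t$, $\vec r_s+\vec r_t$ and $\vec m_s-\vec m_t$ therefore lie in a space of dimension at most 2. By (3), the last two are orthogonal to the first. If the first is nonzero, they are dependent. ∎

**Corollary 1** *The Original Claim holds for $S$ if, for any two distinct pairs of $S$, the diagonals $\vec y_1-\vec x_2$ and $\vec y_2-\vec x_1$ are linearly independent.*

*Proof.* The diagonals are $\frac12(\vec r_s+\vec r_t)\pm(\vec m_s-\vec m_t)$. Under (C1)–(C3), Lemma 3 thus forces $\vec r_s=\vec r_t$. The other direction is part (a) of the theorem. ∎

In fact, a single pair of unequal displacements constrains all of $S$.

**Proposition 2** *Suppose that (C1)–(C3) hold but no linear analogy holds over $S$. Let $U$ be the span of the displacements. Then one of the following occurs.*

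1. *$\dim U=1$, and one reflection in a hyperplane exchanges $\vec x$ and $\vec y$ for all $(x,y)\in S$.*
2. *$\dim U=2$, and the vectors of all words occurring in $S$ lie in one affine plane.*
3. *$\dim U\ge3$, and one reflection in a point exchanges $\vec x$ and $\vec y$ for all $(x,y)\in S$.*

*Proof.* The displacements have equal length and are not all equal, so none is zero. By Lemma 3,
$$\vec r_s,\vec r_t\text{ independent}\ \Longrightarrow\ \vec m_s-\vec m_t\in\mathbb R\,(\vec r_s+\vec r_t).\tag{4}$$

If $\dim U=1$, the displacements are $\pm\vec r$ for some $\vec r$, and both signs occur. By (3), $\langle\vec m_s,\vec r\rangle=\langle\vec m_t,\vec r\rangle$ whenever $s$ and $t$ have opposite signs, and hence for all $s,t$. So the midpoints lie in one hyperplane orthogonal to $\vec r$. Reflection in it exchanges the words of each pair.

If $\dim U=2$, choose independent $\vec r_s,\vec r_t$. By (4), $\vec m_t\in\vec m_s+U$. Every displacement is independent of $\vec r_s$ or of $\vec r_t$, so (4) puts every midpoint in $\vec m_s+U$. This plane then contains all the vectors $\vec m_u\pm\frac12\vec r_u$ with $u\in S$.

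If $\dim U\ge3$, take any independent $\vec r_s,\vec r_t,\vec r_u$. Their three pairwise sums are independent. By (4), the vectors $\vec m_s-\vec m_t$, $\vec m_t-\vec m_u$ and $\vec m_u-\vec m_s$ are multiples of the respective sums. They add up to zero, so each is zero. Thus three pairs with independent displacements share a midpoint. The three planes spanned by two of $\vec r_s,\vec r_t,\vec r_u$ have only $\vec0$ in common, so every displacement forms an independent triple with two of them. All pairs therefore have the same midpoint. ∎

All three cases occur in the models of Proposition 1. The set $\{(a_1,a_2),(\bar a_1,\bar a_2)\}$ gives the first. The set used in that proposition gives the second when $d=2$ and the third when $d\ge3$.

**Corollary 2** *The Original Claim holds for $S$ if its word vectors do not all lie in one affine plane and $\operatorname{csPMI}(x_1,y_2)\ne\operatorname{csPMI}(y_1,x_2)$ for some two pairs of $S$.*

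*Proof.* The first hypothesis excludes case 2. In cases 1 and 3, the reflection gives $\|\vec x_1-\vec y_2\|=\|\vec y_1-\vec x_2\|$ for any two pairs, which the second hypothesis excludes. The other direction is again part (a). ∎

### 4.3 What Happens for SGNS?

**Proposition 3** *No SGNS model satisfies the exact reconstruction, full-rank and word-context assumptions together.*

*Proof.* By Lemma 2, $M_{x,y}=\lambda\langle\vec x,\vec y\rangle$, and by full rank some $M_{x,x}$ is nonzero. Exact reconstruction says that $p(x)p(y)e^{M_{x,y}}=p(x,y)/k$. Since $e^z\ge1+z$, strictly so for $z\neq0$,
$$\frac1k=\sum_{x,y}p(x)p(y)e^{M_{x,y}}>1+\lambda\Big\|\sum_xp(x)\vec x\Big\|^2\ge1.$$
This contradicts $k\ge1$. ∎

The SGNS half of the Original Claim is therefore vacuously true. To give it content, replace the word-context assumption by
$$\vec w_c=\lambda\vec w+\vec o\quad\text{for all }w,\tag{5}$$
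with $\lambda>0$ and a fixed offset $\vec o$. By Lemma 2, EDH's assumptions give the case $\vec o=\vec0$. The offset cancels in Lemma 1, so (2) still holds. Sections 3.4 and 4.2 use the word-context assumption only through (2), so their results remain valid under (5).

SGNS can satisfy (5) for every $k$. The counts of Proposition 1 have
$$\operatorname{PMI}(x,y)-\log k=(\log2)\langle\vec x,\vec y\rangle+\kappa,\qquad\kappa=\log\frac{4d}{k(4d+1)}<0.$$
The word vectors $(\vec w,1)$ and context vectors $((\log2)\vec w,\kappa)$ in $\mathbb R^{d+1}$ thus form an exact, full-rank SGNS factorization that satisfies (5). The set $S$ of Proposition 1 again meets (C1)–(C3) and has unequal displacements. So under (5), the correction is needed for SGNS too.

## 5 Conclusion

The csPMI Theorem is false as stated for GloVe and vacuous for SGNS. Its three conditions are necessary for a linear analogy, and they are sufficient outside the three families of Proposition 2. One further equation gives an equivalence with no exceptions, for a simple reason: the log odds ratios of the counts form a multiple of the Gram matrix of the displacements, and that matrix is constant exactly when the displacements agree. Like the original theorem, these results concern exact factorizations, and they leave EDH's empirical findings untouched.
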